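\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Opportunistic Spectrum Access: A Short Proof of the Regret Bound for the Static and Dynamic Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{Opportunistic Spectrum Access} (OSA), a secondary user sends files of bounded size over i.i.d.\ Bernoulli channels whose availability it has to learn. Hu, Doshi and Eun state a logarithmic, gap-dependent regret bound for a Kullback-Leibler index algorithm that can be aimed at any of four target policies, and refer to an analysis of online routing for its proof. We give a short, self-contained proof for the \emph{static optimal} and \emph{dynamic optimal} targets. It measures all estimation errors by one random variable, and needs no concentration result beyond Chernoff's bound for a fixed sample size. The resulting inequality implies the stated bound, constants included, for three or more files, when the gap is positive, a slot lasts at most one time unit and the parameter $H$ is the longest policy length. It also gives a gap-free bound. For the other two targets, the \emph{max-throughput} and \emph{heuristic} policies, we show by examples that the stated bound is false.
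\end{abstract}

\section{Introduction}

The \textit{opportunistic spectrum access} (OSA) model lets a \textit{secondary user} (SU) transmit on licensed channels while their owners are silent. Hu, Doshi and Eun \cite{hde} showed that the channel of highest throughput need not deliver a given file soonest, and studied policies that minimize the transfer time instead. For unknown channels they proposed an online algorithm based on a Kullback-Leibler (KL) index. Their theorem \cite[Theorem 5.1]{hde} bounds its regret over $K$ files by a multiple of $\log K$; see also \cite[Theorem 5.3]{hde2}.

The proof in \cite{hde} is a list of changes to the analysis of the \textit{KL-SR} routing algorithm by Talebi et al.\ \cite[Theorem 5.4]{talebi}. That analysis sets aside the rounds in which an index is not optimistic or an empirical mean is inaccurate. It counts the other rounds by the method of Kveton et al.\ \cite{kveton}, which uses an infinite sequence of events. The simplest replacement we know for this counting step is the reverse amortization of Wang and Chen \cite{wang}, a relative of the clipping of Simchowitz and Jamieson \cite{clip}. A recent proof of this kind for shortest paths is in \cite{reliable}.

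The proofs in \cite{wang,reliable}, however, concern bounded observations and confidence intervals wide enough for a plain union bound over sample sizes. Here the delays are unbounded, and the exploration level $\log k+4\log\log k$ is too low for that union bound. The usual remedy is the deviation inequality of Garivier and Capp\'e \cite{gc}, which rests on peeling and a martingale maximal inequality. Thus a better counting step alone leaves the probabilistic part of the proof in place. Moreover, a policy may use a channel many times before its index is updated, whereas a route uses each link once.

In this paper, we replace the classification of episodes by one inequality that holds on every sample path. We define a random variable $\xi_k$ that measures how far the true parameters lie outside their confidence sets. Convexity shows that $\xi_k$ controls the relative error of every index in both directions, and Chernoff's bound controls its tail. The regret is then bounded by two elementary integrals. There are no exceptional episodes, no peeling and no maximal inequality, and no result of the works above is invoked. The proof covers the static optimal and dynamic optimal targets. The statement in \cite{hde} allows two more targets, and we show that it is false for both.

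Several ingredients are known. Allowing some slack so that a union bound over sample sizes converges is the device of \cite[Chs.~8 and 10]{ls}. Treating the shortfall of an index as a random variable comes from the analysis of the MOSS algorithm \cite{moss}, \cite[Ch.~9]{ls}. Subtracting a share of the gap from each error term is the idea of \cite{wang}. Our contribution is the two-sided variable $\xi_k$, the multiplicative comparison of transfer times built on it, and the counterexamples.

Section \ref{sec:model} fixes the model and recalls the bound. Section \ref{sec:main} establishes it for the two optimal policies, with the whole proof in Appendices \ref{app:index}--\ref{app:cor}. Section \ref{sec:other} treats the other two policies and is not needed for that proof.

\section{Model Description}\label{sec:model}

\subsection{The OSA Model}
There are $N\ge2$ channels, and time is divided into slots of length $\Delta$. Channel $i$ has rate $r_i>0$ and is available with probability $p_i\in(0,1]$, independently over slots and channels. In each slot the SU senses one channel. If it is available, the SU transmits until the slot or the file ends; we call this a \emph{success}. Otherwise the slot is lost. We write $r_{\min}=\min_i r_i$, $p_{\min}=\min_i p_i$ and $x^+=\max\{x,0\}$. Logarithms are natural.

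\subsection{Policies for File Transfer}
As in \cite{hde}, a policy chooses a channel as a function of the remaining file size, so it stays on a channel until the next success. A policy $\pi\in\Pi(F)$ for a file of size $F$ is therefore a finite list of channels, one for each success. It is \emph{static} if the list is constant. Let $T(\pi,F)$ be its transfer time, $m_i(\pi)$ the number of times $i$ appears in the list, and $b(\pi)>0$ the duration of the last transmission. A success on channel $i$ takes $1/p_i$ slots on average, and the last slot is cut from $\Delta$ to $b(\pi)$. Hence $\E[T(\pi,F)]=C_p(\pi)-\Delta$, where
\begin{equation}\label{eq:cost}
C_q(\pi)\triangleq b(\pi)+\Delta\sum_{i=1}^N\frac{m_i(\pi)}{q_i},\qquad q\in(0,1]^N.
\end{equation}

File sizes are at most $F_{\max}$. The longest list then has $L\triangleq\lceil F_{\max}/(\Delta r_{\min})\rceil$ entries. Put $D\triangleq\max_\pi\E[T(\pi,F_{\max})]$ and $B\triangleq D+\Delta$. Any list extends to one for $F_{\max}$, which takes at least as long. So every policy satisfies
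\begin{equation}\label{eq:size}
\sum_i m_i(\pi)\le L,\qquad C_p(\pi)\le B.
\end{equation}

The four target policies of \cite{hde} are the following. The \emph{dynamic optimal} policy minimizes $C_p$ over $\Pi(F)$, and the \emph{static optimal} policy minimizes it over static policies. The \emph{max-throughput} policy uses only the channel $i^*$ with the largest $r_ip_i$. The \emph{heuristic} policy sends $\lfloor F/(\Delta r_{i^*})\rfloor$ full slots on $i^*$, and the rest of the file by the static optimal policy for that remainder.

\subsection{Unknown Channel Environment}\label{sec:online}
The SU knows the rates but not the $p_i$. In episode $k$ it sends a file of arbitrary size $F^k\in(0,F_{\max}]$. The states seen at successive sensings of channel $i$ form an i.i.d.\ Bernoulli sequence, which we regard as drawn in advance. Let $n_{i,s}$ be the position of its $s$-th success, and set
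\[
\bar p_{i,s}\triangleq s/n_{i,s},\qquad h_{i,s}(q)\triangleq n_{i,s}\,\KL(\bar p_{i,s},q),
\]
where $\KL(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. If channel $i$ has had $s_i(k)$ successes before episode $k$, it has been sensed exactly $n_{i,s_i(k)}$ times. Its KL index \cite{talebi} is
\[
\hat p_i(k)\triangleq\max\{q\in(0,1]: h_{i,s_i(k)}(q)\le f(k)\},
\]
with $f(k)\triangleq\log k+4\log\log k$. For $k\ge3$, $f$ is increasing and exceeds $1.4$.

The algorithm of \cite{hde} fixes a target $\pi_{tar}$. In episode $k\le N$ it uses only channel $k$. In episode $k>N$ it computes the target policy with $\hat p(k)$ in place of $p$, breaking ties arbitrarily. With $\pi^k$ the policy used, the regret is $R(K)\triangleq\sum_{k\le K}g_k$, where
\[
g_k\triangleq C_p(\pi^k)-C_p(\pi_{tar}(F^k)).
\]
Let $\Delta_{\min}\le D$ be the infimum of the positive values of $C_p(\pi)-C_p(\pi_{tar}(F))$ over $F\le F_{\max}$ and $\pi\in\Pi(F)$. The bound stated in \cite[Theorem 5.1]{hde} is
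\begin{equation}\label{eq:hde}
\E[R(K)]\le\frac{360NHf(K)}{\Delta_{\min}p_{\min}^2}+2D\Big(4H+\sum_{i=1}^N\frac1{\epsilon^2p_i^2}\Big),
\end{equation}
where $\epsilon=(1-2^{-1/4})\Delta_{\min}/D$. It presupposes $\Delta_{\min}>0$, and $K\ge3$ so that $f(K)>0$.

Two conventions are needed to read \eqref{eq:hde}. First, the inequality depends on the unit of time. We take $\Delta\le1$, which covers time counted in slots as in \cite{talebi}, and $\Delta=0.1$ seconds as in \cite{hde}. Second, $H$ is the longest policy length $L$ in the proof in \cite{hde}, but is printed as $F_{\max}/r_{\min}$ in the statement. We cover both, the latter when $F_{\max}\ge\Delta r_{\min}$.\footnote{Some such conventions are unavoidable. Take $r_1=r_2=1$, $p=(1/2,1/3)$ and $F_{\max}\le\Delta$. The algorithm picks the larger index and loses $\Delta$ whenever it picks channel 2. It does so infinitely often, since otherwise the two indices would tend to $1/2$ and $1$. Thus $\E[R(K)]/\Delta$ is unbounded in $K$ and does not depend on $\Delta$ or $F_{\max}$. Yet \eqref{eq:hde} would make it bounded, on letting $\Delta\to\infty$ with $H=L=1$, or $F_{\max}\to0$ with $H=F_{\max}/r_{\min}$.} Theorem \ref{thm:main} below needs neither convention.

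\section{Static and Dynamic Optimal Policies}\label{sec:main}

\subsection{Accuracy of the Index}
The usual analysis asks whether $p_i$ lies in the confidence set $\{q:h_{i,s_i(k)}(q)\le f(k)\}$. We ask by how much it misses. For $k>N$, let $\xi_k$ be the smallest nonnegative number such that
\begin{equation}\label{eq:xi}
h_{i,s_i(k)}(p_i)\le f(k)+\tfrac12 s_i(k)\,\xi_k^2\quad\text{for all } i.
\end{equation}

\begin{proposition}\label{prop:index}
For every episode $k>N$ and channel $i$,
\[
\frac{\hat p_i(k)}{p_i}\ge1-\xi_k,\qquad
\frac{p_i}{\hat p_i(k)}\ge1-\xi_k-\sqrt{\frac{8f(k)}{s_i(k)}}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:index}.
\end{IEEEproof}

The first inequality takes the place of optimism, and the second that of a confidence width. Both concern ratios, so they pass directly to the reciprocals in \eqref{eq:cost}. The next statement is the only probabilistic step.

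\begin{proposition}\label{prop:tail}
For every $t>0$,
\[
\sum_{k>N}\Prob(\xi_k>t)\le\frac{2N}{t^2}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:tail}.
\end{IEEEproof}

The reason is the term in \eqref{eq:xi} that grows linearly with the sample size. It turns the union bound over sample sizes into a geometric series.

\subsection{Performance Analysis}
For the two optimal targets, $\pi^k$ minimizes $C_{\hat p(k)}$ over a set that contains the target. Proposition \ref{prop:index} then bounds $g_k$ by $2B\xi_k$ plus one confidence width for each success. Summing over episodes gives the main result.

\begin{theorem}\label{thm:main}
Let the target be the static optimal or the dynamic optimal policy. For all $K\ge3$ and $\delta>0$,
\[
\E\Big[\sum_{k\le K}g_k\mathbf 1\{g_k\ge\delta\}\Big]\le\frac{A}{\delta},
\]
where
\[
A\triangleq100L\Delta^2f(K)\sum_{i=1}^N\frac1{p_i^2}+54N(D+\Delta)^2.
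\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Two choices of $\delta$ turn this into regret bounds.

\begin{corollary}\label{cor:hde}
Let the target be the static optimal or the dynamic optimal policy, and let $K\ge3$.
\begin{enumerate}
\item If $\Delta_{\min}>0$, then $\E[R(K)]\le A/\Delta_{\min}$. If also $\Delta\le1$, then \eqref{eq:hde} holds with $H=L$, and it holds with $H=F_{\max}/r_{\min}$ provided $F_{\max}\ge\Delta r_{\min}$.
\item With no assumption on the gap, $\E[R(K)]\le2\sqrt{AK}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:cor}.
\end{IEEEproof}

The first part recovers the theorem of \cite{hde} for these targets. In $A/\Delta_{\min}$, the term that does not grow with $K$ is of order $\Delta_{\min}^{-1}$, against $\Delta_{\min}^{-2}$ in \eqref{eq:hde}. The second part is useful because file sizes range over an interval. If the expected transfer time of another policy crosses that of the target continuously as $F$ varies, then $\Delta_{\min}=0$ and \eqref{eq:hde} says nothing.

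\section{Max-Throughput and Heuristic Policies}\label{sec:other}

The other two targets are not defined by minimizing the transfer time over a fixed set of policies, and \eqref{eq:hde} fails for them. In both examples below, $\Delta=1$, $F_{\max}\ge r_{\min}$, and every file has size $F_{\max}$. The target is also the unique best policy for every $F\le F_{\max}$. So the failure does not depend on how $H$ or $\Delta_{\min}$ is read.

\begin{proposition}\label{prop:mt}
Take the max-throughput target, $F_{\max}=1$, and two channels with $(r_i,p_i)=(1,1)$ and $(r,\frac12)$, where $1<r<2$. The right side of \eqref{eq:hde} is $O(\log K)$ uniformly in $r$. However, for each even $K\ge20$ there is an $r$ with $\E[R(K)]\ge K/8$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:mt}.
\end{IEEEproof}

Here the throughputs are nearly equal while the transfer times are far apart, so $\Delta_{\min}$ does not measure how hard the target is to learn. For the heuristic policy, the regret is linear even on one fixed instance.

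\begin{proposition}\label{prop:heu}
Take the heuristic target, $F_{\max}=\frac52$, and three channels with $(r_i,p_i)=(2,\frac13)$, $(1,\frac12)$ and $(30,\frac1{50})$. Then $\Delta_{\min}=\frac14$, but $\liminf_{K\to\infty}\E[R(K)]/K\ge\frac34$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:heu}.
\end{IEEEproof}

In this example the index makes channel 3 appear to have the highest throughput, and the SU uses that channel too rarely to correct the error.

\section{Conclusion and Future Work}
For the static and dynamic optimal targets, the regret bound of \cite{hde}, read as in Section \ref{sec:online}, follows from Taylor's formula, Chernoff's bound and two integrals. For the max-throughput and heuristic targets it is false. Proposition \ref{prop:heu} shows that learning the heuristic policy calls for a different exploration rule, whose design we leave open.

\appendices

\section{Proof of Proposition \ref{prop:index}}\label{app:index}
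Drop the indices $i$ and $k$. The function $h$ takes its minimum value $0$ at $\bar p$, and
\[
h''(q)=\frac s{q^2}+\frac{n-s}{(1-q)^2}\ge\frac s{q^2},
\]
where the second fraction is absent if $n=s$. If $x$ lies between $\bar p$ and $y$, then $h'(x)(y-x)\ge0$. Taylor's formula gives $h(y)-h(x)\ge\frac s2(y-x)^2/\max\{x,y\}^2$, that is,
\begin{equation}\label{eq:taylor}
\min\Big\{\frac xy,\frac yx\Big\}\ge1-\sqrt{\frac{2(h(y)-h(x))}{s}}.
\end{equation}

The first claim is trivial unless $\hat p<p$. In that case $\bar p\le\hat p<1$ and $h(\hat p)=f$, so it follows from \eqref{eq:xi} and \eqref{eq:taylor} with $(x,y)=(\hat p,p)$.

For the second, put $u=\sqrt{2f/s}$. Apply \eqref{eq:taylor} with $x=\bar p$ to $y=\hat p$ and to $y=p$, using $h(\hat p)\le f$ and \eqref{eq:xi}:
\[
\bar p/\hat p\ge1-u,\qquad\min\{1,p/\bar p\}\ge1-u-\xi.
\]
The left sides lie in $[0,1]$, so their product is at least their sum minus $1$. Hence $p/\hat p\ge1-\xi-2u$.

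\section{Proof of Proposition \ref{prop:tail}}\label{app:tail}
For fixed $i$, $s$ and $x>0$, Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
\Prob\big(h_{i,s}(p_i)\ge x\big)\le2e^{-x}.
\end{equation}
We recall its proof. If $p=1$, then $h(p)=0$. Otherwise take an integer $\nu\ge s$ and put $q=s/\nu$. The likelihood ratio $(q/p)^s\big(\frac{1-q}{1-p}\big)^{n-s}$ has mean $1$, is monotone in $n=n_{i,s}$, and equals $e^{\nu\KL(q,p)}$ at $n=\nu$. By Markov's inequality, $e^{-\nu\KL(q,p)}$ bounds $\Prob(n\ge\nu)$ if $\nu\ge s/p$, and $\Prob(n\le\nu)$ if $\nu\le s/p$. On each side of $s/p$, choose the nearest $\nu$ with $\nu\KL(s/\nu,p)\ge x$, if there is one. This gives \eqref{eq:chernoff}.

If $\xi_k>t$, then $h_{i,s}(p_i)>f(k)+st^2/2$ for some $i$ and $s\ge1$. Therefore
\[
\Prob(\xi_k>t)\le2Ne^{-f(k)}\sum_{s\ge1}e^{-st^2/2}\le\frac{4N}{t^2\,k\log^4k}.
\]
Finally, comparison with an integral gives
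\[
\sum_{k\ge3}\frac1{k\log^4k}\le\frac1{3\log^43}+\frac1{3\log^33}<\frac12.
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Since $0\le g_k\le B$, we may assume $\delta\le B$. For $N<k\le K$ put
\begin{align*}
w_i(s)&=\frac{\Delta}{p_i}\min\Big\{1,\sqrt{8f(K)/s}\Big\},\\
W_k&=\sum_i m_i(\pi^k)\,w_i(s_i(k)).
\end{align*}

\emph{One episode.} Write $\hat p=\hat p(k)$. Proposition \ref{prop:index} and $\hat p_i>0$ give
\[
\frac1{p_i}\ge\frac{1-\xi_k}{\hat p_i},\qquad
\frac\Delta{\hat p_i}\ge(1-\xi_k)\frac\Delta{p_i}-w_i(s_i(k)).
\]
If $\xi_k\le1$, then by \eqref{eq:cost} and the choice of $\pi^k$,
\begin{align*}
C_p(\pi_{tar})&\ge(1-\xi_k)C_{\hat p}(\pi_{tar})\ge(1-\xi_k)C_{\hat p}(\pi^k)\\
&\ge(1-\xi_k)^2C_p(\pi^k)-W_k.
\end{align*}
With \eqref{eq:size}, this yields
\[
g_k\le2B\xi_k+W_k,
\]
which is also true when $\xi_k>1$. If $g_k\ge\delta$, then $\frac25g_k\le g_k-\frac25\delta-\frac15\delta$. We spread the last $\frac15\delta$ over the at most $L$ successes of the episode. With $\eta=\delta/(5L)$, we get
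\begin{multline}\label{eq:clip}
\tfrac25g_k\mathbf 1\{g_k\ge\delta\}\le\big(2B\xi_k-\tfrac25\delta\big)^+\\
+\sum_i m_i(\pi^k)\big(w_i(s_i(k))-\eta\big)^+.
\end{multline}

\emph{Sum over episodes.} By Proposition \ref{prop:tail}, the first terms on the right of \eqref{eq:clip} have expected sum at most
\[
2B\int_{\delta/(5B)}^\infty\frac{2N}{t^2}\,dt=\frac{20NB^2}{\delta}.
\]
For the other terms, fix $i$ and let $M$ be the largest value of $m_i(\pi)$. By \eqref{eq:cost} and \eqref{eq:size}, $M\Delta/p_i\le B$. If the $j$-th success on channel $i$ falls in episode $k>N$, it contributes $(w_i(s_i(k))-\eta)^+$, and $s_i(k)\ge j-M$. So the first $M$ successes contribute at most $B$ in total, and success $M+s$ contributes at most $(c_i/\sqrt s-\eta)^+$, where $c_i^2=8\Delta^2f(K)/p_i^2$. The total for channel $i$ is at most
\[
B+\int_0^\infty\Big(\frac{c_i}{\sqrt s}-\eta\Big)^+ds=B+\frac{c_i^2}{\eta}.
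\]
The first $N$ episodes add at most $NB$ to the regret. The expectation in the theorem is thus at most
\[
NB+\frac52\Big(\frac{20NB^2}\delta+NB+\frac{40L\Delta^2f(K)}{\delta}\sum_i\frac1{p_i^2}\Big).
\]
Since $B\le B^2/\delta$, this is at most $A/\delta$.

\section{Proof of Corollary \ref{cor:hde}}\label{app:cor}
Each $g_k$ is either $0$ or at least $\Delta_{\min}$, so $\delta=\Delta_{\min}$ gives $\E[R(K)]\le A/\Delta_{\min}$.

For either choice of $H$, the assumptions give $\Delta\le H$ and $L\Delta\le H+\Delta$. As $\Delta\le1$, we have $\Delta^2\le H$ and $L\Delta^2\le2H$. Also $54(D+\Delta)^2\le72D^2+216\Delta^2$, the difference being $18(D-3\Delta)^2$. Since $216\le160f(K)$,
\[
\frac A{\Delta_{\min}}\le\frac{360NHf(K)}{\Delta_{\min}p_{\min}^2}+\frac{72ND^2}{\Delta_{\min}}.
\]
The last term is at most $2DN/\epsilon^2$, because $\Delta_{\min}\le D$ and $1-2^{-1/4}<1/6$. This proves \eqref{eq:hde}.

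For the second part, $\E[R(K)]\le K\delta+A/\delta$ for all $\delta>0$. Take $\delta=\sqrt{A/K}$.

\section{Proof of Proposition \ref{prop:mt}}\label{app:mt}
The target is channel 1. For $F\le1$, the two channels have expected transfer times $F$ and $1+F/r$. So $H=1$, $D\le2$ and $\Delta_{\min}\ge\frac12$, which proves the first claim.

Let $K=2S$ with $S\ge10$. By \eqref{eq:chernoff}, with probability at least $1-2/\log^4S>\frac12$ we have $h_{2,s}(\frac12)<f(S)$ for all $s\le S$. By continuity, for $r$ close enough to $2$ the event
\[
h_{2,s}(1/r)<f(S)\quad\text{for all } s\le S
\]
has probability at least $\frac12$. On this event, $r\hat p_2(k)>1\ge r_1\hat p_1(k)$ whenever $k>S$ and $s_2(k)\le S$. Thus channel 2 is chosen in each of the episodes $S+1,\dots,2S$ unless it has already been used more than $S$ times. In either case it is used at least $S$ times, at a loss of at least $\frac12$ each. Since every $g_k\ge0$, we get $\E[R(K)]\ge S/4$.

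\section{Proof of Proposition \ref{prop:heu}}\label{app:heu}
The throughputs are $\frac23$, $\frac12$ and $\frac35$, so $i^*=1$. A policy that uses channel 3 has expected transfer time at least $49$. Table \ref{tab:heu} lists all other policies and shows that $\Delta_{\min}=\frac14$. It also shows that at $F=\frac52$ every static policy loses at least $\frac34$.

\begin{table}[!ht]
\centering
\caption{Expected transfer times in Proposition \ref{prop:heu}}
\label{tab:heu}
\begin{tabular}{|c|l|l|}
\hline
$F$ & target & other policies\\
\hline
$(0,1]$ & $(2)$: $1+F$ & $(1)$: $2+F/2$\\
\hline
$(1,2]$ & $(1)$: $2+F/2$ & $(2,2)$: $2+F$\\
 & & $(2,1)$: $3.5+F/2$\\
\hline
$(2,2.5]$ & $(1,2)$: $2+F$ & $(1,1)$: $4+F/2$\\
 & & $(2,1)$: $3.5+F/2$\\
 & & $(2,2,2)$: $3+F$\\
 & & $(2,2,1)$: $5+F/2$\\
\hline
\end{tabular}
\end{table}

We claim that almost surely $\hat p_3(k)\ge\frac1{10}$ for all large $k$. The index of a channel used finitely often tends to $1$. In general the index is at least the empirical mean, and $\bar p_{i,s}\to p_i$ by the strong law of large numbers. Hence $\hat p_2(k)\ge\frac37$ eventually, and we may assume that channel 3 is used infinitely often.

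Since $r_3>F_{\max}$, channel 3 is used only as the estimated static optimal channel for some size at most $\frac52$, and then for one success. In a late episode $k$ that uses it, comparison with channel 2 gives
\[
1/\hat p_3(k)-1\le3/\hat p_2(k)\le7.
\]
So $\bar p_{3,s}\le\frac18\le\hat p_3(k)$ with $s=s_3(k)$, and therefore $h_{3,s}(\frac18)\le f(k)$. By the strong law, $h_{3,s}(q)/s\to50\,\KL(\frac1{50},q)$, which is strictly increasing on $[\frac1{50},1)$. For large $s$ it follows that
\[
h_{3,s+1}(\tfrac1{10})\le h_{3,s}(\tfrac18)\le f(k).
\]
As $f$ increases, the index of channel 3 is at least $\frac1{10}$ from episode $k+1$ through its next use. This proves the claim.

Eventually, then, $r_3\hat p_3(k)\ge3>\max\{r_1,r_2\}$, and channel 3 has the largest estimated throughput. Since $\lfloor F_{\max}/r_3\rfloor=0$, the algorithm sends the whole file by a static policy, so $g_k\ge\frac34$. All $g_k$ are nonnegative, and Fatou's lemma completes the proof.

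\end{document}
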